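# Local convergence of modified quasi-Newton methods without a Lipschitz Hessian, and the critical smoothness for DFP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Xu proved local superlinear convergence of the unit-step BFGS and DFP methods built on their modified quasi-Newton equations. They assumed a nondegenerate minimizer, an angle condition on the vector parameter $u$, a Lipschitz Hessian and an accurate initial matrix. We keep the first two assumptions and allow any positive-definite initial matrix. The BFGS method, and every method of the convex Broyden class whose parameter stays away from DFP, is then locally R-superlinearly convergent on every $C^2$ function. For DFP this is false, and we find the critical modulus of continuity of the Hessian. Let $\ell(t)=\log\log(1/t)/\log(1/t)$. The modulus $o(\ell^{1/4})$ suffices for every admissible $u$, and $o(\ell^{1/5})$ suffices when $u$ is the gradient difference and for the usual DFP method. In dimension at least two, neither $o$ can be replaced by $O$: the iterates may then stay away from the minimizer, although they start arbitrarily close to it with the exact Hessian at the minimizer. Under a square-Dini condition the convergence is Q-superlinear, which includes the theorems of Zhang and Xu.

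*Keywords:* Modified quasi-Newton equation; Broyden family; DFP update; Modulus of continuity; Superlinear convergence

## 1. Introduction

We consider the problem
$$\min f(x):\ x\in\mathbb R^n,$$
for a twice continuously differentiable $f$ with gradient $g$ and Hessian $G$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. Given $x_0$ and a symmetric positive-definite $B_0$, a quasi-Newton method with unit steps computes
$$B_k\delta_k=-g_k,\qquad x_{k+1}=x_k+\delta_k,\qquad B_{k+1}=U(B_k,\delta_k,z_k,\mu_k).\tag{1}$$
We take the update from the convex Broyden class,
$$U(B,\delta,z,\mu)=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{zz^T}{\delta^Tz}+\mu ww^T,\quad w=(\delta^TB\delta)^{1/2}\Big[\frac z{\delta^Tz}-\frac{B\delta}{\delta^TB\delta}\Big],\tag{2}$$
where $0\le\mu\le1$. The endpoints $\mu=0$ and $\mu=1$ are BFGS and DFP. The *usual* methods have $z_k=y_k$. The *modified* methods of Zhang and Xu [13] have $z_k=\hat y_k$, where
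$$\hat y_k=y_k+\frac{\theta_k}{\delta_k^Tu_k}u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^T\delta_k.\tag{3}$$
The choice $u_k=\delta_k$ is due to Zhang, Deng and Chen [12], while $u_k=y_k$ is recommended in [13].

Theorems 4.4 and 4.6 of [13] give local Q-superlinear convergence of the modified DFP and BFGS methods to a nondegenerate minimizer $x^*$. They require an angle condition on $u_k$, a Lipschitz Hessian, and $B_0$ close to $G(x^*)$. Yabe, Ogasawara and Yoshino [11] extended this analysis to the Broyden family. These proofs use the bounded deterioration theory [2,5], which also covers Hölder Hessians. Byrd and Nocedal [3] treated BFGS updates with summable secant errors, and explicit rates for the usual methods were obtained in [6,10] under Lipschitz-type assumptions.

The weakest smoothness assumption we have found in the literature is the square-Dini condition $\int_0\omega(t)^2t^{-1}dt<\infty$, where
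$$\omega(t)=\max_{\|x-x^*\|\le t}\|G(x)-G(x^*)\|.$$
An [1] uses it for BFGS corrections with a line search inside a difference-of-convex iteration, with an arbitrary initial matrix. In all these results the assumptions keep $\{B_k\}$ bounded.

The classical local theory asks the same smoothness of DFP as of BFGS, although the two methods differ in other respects. Powell [9] showed that DFP corrects a large eigenvalue very slowly. The global theorem of Byrd, Nocedal and Yuan [4] excludes DFP, and Liu et al. [8] recently disproved global convergence of DFP with Wolfe line searches.

Our purpose is to find how much smoothness local convergence itself requires, when $\{B_k\}$ is allowed to be unbounded. Put
$$\ell(t)=\frac{\log\log(1/t)}{\log(1/t)}\quad(0<t\le e^{-e}),\qquad \ell(t)=1/e\quad(t>e^{-e}).\tag{4}$$
Section 2 derives estimates for one update, and Section 3 bounds the growth of the matrices. In Section 4 we prove local R-superlinear convergence, $\|x_k-x^*\|^{1/k}\to0$, at a nondegenerate minimizer, under the angle condition and from any positive-definite $B_0$. No condition on $\omega$ is needed if $\sup\mu_k<1$. For DFP it is enough that $\omega=o(\ell^{1/4})$, and $\omega=o(\ell^{1/5})$ is enough for $u_k=y_k$ and for the usual method. We assert a Q-superlinear rate only under the square-Dini condition. Section 5 shows that for $n\ge2$ both conditions for DFP are sharp, the first already for $u_k=\delta_k$.

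The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $H_k=B_k^{-1}$.

## 2. Deriving estimates for one update

We use two assumptions of [13], with their original labels. The Lipschitz assumption (A2) is dropped.

(A1) *$f$ is twice continuously differentiable near $x^*$, $g(x^*)=0$, and $G(x^*)$ is positive definite.*

(A3) *For a modified method, $u_k\ne0$ and $|u_k^T\delta_k|\ge\varrho\|u_k\|\|\delta_k\|$ with a fixed $\varrho\in(0,1]$.*

Assumption (A3) is automatic for $u_k=\delta_k$, and near $x^*$ for $u_k=y_k$.

The substitution $x\mapsto G(x^*)^{1/2}(x-x^*)$, $u_k\mapsto G(x^*)^{-1/2}u_k$ preserves (1)–(3) and the choice $u_k=y_k$. It also preserves (A3), with another $\varrho$, and all our conditions on $\omega$. In the proofs we therefore take $x^*=0$ and $G(x^*)=I$. Fix $t_0>0$ with $\omega(t_0)\le1/2$, so that $\frac12\|x\|\le\|g(x)\|\le\frac32\|x\|$ for $\|x\|\le t_0$. The method stops if $g_k=0$, and we consider only steps with $g_k\neq0$.

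We assume either that $0\le\mu_k\le\bar\mu<1$ for all $k$ or that $\mu_k=1$ for all $k$. In Sections 2–4, $C$ denotes positive constants depending only on $n$ and, in the first case, on $\bar\mu$.

We say that step $k$ has *accuracy* $\varepsilon_k$ if $\varepsilon_k\le1/2$ and
$$\|y_k-\delta_k\|+\|z_k-y_k\|\le\varepsilon_k\|\delta_k\|.\tag{5}$$
Then $\|z_k\|/\|\delta_k\|$ and $\delta_k^Tz_k/\|\delta_k\|^2$ lie in $[1/2,3/2]$, and the update preserves positive definiteness.

**Lemma 2.1.** *Let (A1) and (A3) hold, and let $K=1+3/(2\varrho)$. If $\|x_k\|,\|x_{k+1}\|\le t\le t_0$, then (5) holds with $\varepsilon_k=K\omega(t)$.*

**Proof.** With $E(s)=G(x_k+s\delta_k)-I$, Taylor's formula gives
$$y_k-\delta_k=\int_0^1E(s)\delta_k\,ds,\qquad \theta_k=\int_0^1(6s-3)\,\delta_k^TE(s)\delta_k\,ds.$$
Hence $|\theta_k|\le\frac32\omega(t)\|\delta_k\|^2$. By (A3), $\|\hat y_k-y_k\|\le|\theta_k|/(\varrho\|\delta_k\|)$. □

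We omit the index $k$ where no confusion can arise. Define
$$r=z-B\delta=g_{k+1}+(z-y),\qquad \rho=\frac{\|r\|}{\|\delta\|},\tag{6}$$
$$b=\frac{\delta^TB\delta}{\delta^Tz},\qquad h=\frac{z^THz}{\delta^Tz},\qquad \kappa=\frac{\delta^Tr}{\delta^Tz}=1-b,\qquad p=r-\kappa z.$$
Since $w=p/(\delta^TB\delta)^{1/2}$, the standard form of the DFP update gives
$$B_{k+1}-B_k=\frac{rz^T+zr^T-\kappa zz^T}{\delta^Tz}-(1-\mu)\frac{pp^T}{\delta^TB\delta}.\tag{7}$$
The ratio $\det B_{k+1}/\det B_k$ is $1/b$ for BFGS, is $h$ for DFP, and is affine in $\mu$. So it equals $(1+\mu(bh-1))/b$.

As in [3], let $\psi(\lambda)=\lambda-1-\log\lambda$ and $\Psi(B)=\operatorname{tr}\psi(B)$. Set
$$D_k=\psi(b)+\log(1+\mu(bh-1))+(1-\mu)\frac{\|p\|^2}{\delta^TB\delta},\qquad \beta_k=\sqrt{D_k}+\varepsilon_k.\tag{8}$$
The three terms of $D_k$ are nonnegative because $bh\ge1$. The function $\psi(\lambda)$ dominates each of $-1-\log\lambda$, $\lambda/2-1$ and $(\lambda-1)^2/(2\max\{1,\lambda\})$. Therefore
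$$1/b\le e^{D+1},\qquad b\le2(D+1),\qquad\kappa^2\le4D(D+1),\tag{9}$$
$$\|B\|\le2(\Psi(B)+1),\qquad\|B^{-1}\|\le e^{\Psi(B)+1}.\tag{10}$$

**Lemma 2.2.** *If step $k$ has accuracy $\varepsilon_k$, then*
$$\Psi(B_{k+1})\le\Psi(B_k)-D_k+10\varepsilon_k\rho_k.\tag{11}$$

**Proof.** The trace of (7) and the determinant ratio give
$$\Psi(B_{k+1})-\Psi(B_k)=-D+\frac{(2r-\kappa z)^T(z-\delta)}{\delta^Tz}.$$
Since $|\kappa|\le2\rho$, we have $\|2r-\kappa z\|\le5\rho\|\delta\|$. □

**Lemma 2.3.** *Let step $k$ have accuracy $\varepsilon_k$. Then*
$$\rho_k\le C(\sqrt{D_k}+D_k)\ \text{ if }\mu_k\le\bar\mu,\qquad \rho_k\le C\|B_k\|^{1/2}\sqrt{D_k}\,e^{D_k}\ \text{ if }\mu_k=1.\tag{12}$$
*If also step $k+1$ has accuracy $\varepsilon_{k+1}$, then in both cases*
$$\|\delta_{k+1}\|\le C\beta_k\,e^{D_k+D_{k+1}}\|\delta_k\|.\tag{13}$$

**Proof.** Put $S=(\delta_{k+1}^TB_{k+1}\delta_{k+1})^{1/2}$. Under the hypothesis of (13),
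$$\tfrac12b_{k+1}\|\delta_{k+1}\|^2\le S^2=-g_{k+1}^T\delta_{k+1}.$$

Let $\mu\le\bar\mu$. By (8) and (9), $\|p\|^2\le CD(D+1)\|\delta\|^2$, and (12) follows from $r=p+\kappa z$. Moreover
$$\|\delta_{k+1}\|\le2\|g_{k+1}\|/b_{k+1}\le2(\rho+\varepsilon)\|\delta\|/b_{k+1},$$
which gives (13) by (9).

Let $\mu=1$. Then $bh-1\le De^D$, so
$$\frac{r^TH_kr}{\delta^Tz}=b+h-2=\frac{\kappa^2+bh-1}{b}\le CDe^{2D}.$$
This proves (12). The inverse DFP formula
$$H_{k+1}=H_k-\frac{H_kzz^TH_k}{z^TH_kz}+\frac{\delta\delta^T}{\delta^Tz}\tag{14}$$
gives $r^TH_{k+1}r\le r^TH_kr+\kappa^2\delta^Tz\le CDe^{2D}\|\delta\|^2$. By (6),
$$S^2\le(r^TH_{k+1}r)^{1/2}S+\varepsilon\|\delta\|\|\delta_{k+1}\|.$$
Divide by $S$ and use $\|\delta_{k+1}\|\le(2/b_{k+1})^{1/2}S$ twice. We obtain
$$\|\delta_{k+1}\|\le\big(2r^TH_{k+1}r/b_{k+1}\big)^{1/2}+2\varepsilon\|\delta\|/b_{k+1},$$
and (13) follows from (9). □

## 3. Growth properties of the updating matrices

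Away from DFP, the error term in (11) is absorbed within the same step.

**Proposition 3.1.** *Let $\mu_k\le\bar\mu<1$. There is $\bar\varepsilon>0$, depending only on $\bar\mu$, such that if the steps $k<N$ have accuracies $\varepsilon_k\le\bar\varepsilon$, then*
$$\Psi(B_N)+\frac12\sum_{k<N}D_k\le\Psi(B_0)+1+C\sum_{k<N}\varepsilon_k^2.\tag{15}$$

**Proof.** By (12), $10\varepsilon_k\rho_k\le D_k/2+C\varepsilon_k^2$ when $\bar\varepsilon$ is small. Sum (11). □

For DFP the factor $\|B_k\|^{1/2}$ in (12) defeats this argument. We use instead the fact that $r_k$ is essentially the next gradient. A large $\rho_k$ keeps growing until a step with substantial $D_k$ occurs, and that step pays for the earlier errors.

**Theorem 3.2.** *There is $\zeta>0$, depending only on $n$, with the following property. Let $\mu_k=1$, and let the steps $k<N$ have accuracies $\varepsilon_k$ such that*
$$\varepsilon_k/2\le\varepsilon_{k+1}\le\varepsilon_k\quad(k<N-1),\qquad\varepsilon_k^2(1+\|B_k\|)\le\zeta^2\quad(k<N).\tag{16}$$
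*Then (15) holds. If moreover each $z_k$ is a multiple of $y_k$, then*
$$\Psi(B_N)\le C\Big(\Psi(B_0)+1+\sum_{k<N}\varepsilon_k^3\Big).\tag{17}$$

**Proof.** The constants below do not depend on $\zeta$. From $\|B\delta\|^2\le\|B\|\,\delta^TB\delta$, (9) and (16),
$$\varepsilon_k\rho_k\le C\zeta\sqrt{1+D_k}.\tag{18}$$
We have $\|g_{k+1}\|=\|z_{k+1}-r_{k+1}\|\le(2+\rho_{k+1})\|\delta_{k+1}\|$. Hence (6) and (13) give a constant $C_1$ such that
$$\rho_k\le C_1\beta_k(1+\rho_{k+1})\qquad\text{whenever }k+1<N\text{ and }D_k,D_{k+1}\le1.$$
Fix $d\in(0,1]$ with $8C_1\sqrt d\le1$, and require $\zeta\le\sqrt d$. Call $k<N$ *good* if $D_k\le d$, and *bad* otherwise. A *run* is a maximal interval of good indices. The number of runs exceeds the number of bad indices by at most one.

If $k$ and $k+1$ are good, then $C_1\beta_k\le1/4$, and so
$$\varepsilon_k\rho_k\le C_1\varepsilon_k\beta_k+\tfrac12\varepsilon_{k+1}\rho_{k+1}.$$
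On a run $[i,j]$ we iterate this inequality and use (18) at $j$:
$$\varepsilon_k\rho_k\le C_1\sum_{l=k}^{j-1}2^{k-l}\varepsilon_l\beta_l+C\zeta\,2^{k-j},\qquad i\le k\le j.\tag{19}$$
At a bad index (18) gives $\varepsilon_k\rho_k\le C\zeta D_k$, and there are at most $1+d^{-1}\sum D_k$ runs. Thus
$$10\sum_{k<N}\varepsilon_k\rho_k\le C\sum_{k<N}\varepsilon_k\beta_k+C\zeta\Big(1+\sum_{k<N}D_k\Big).$$
Here $C\varepsilon_k\beta_k\le D_k/4+C'\varepsilon_k^2$. Taking $C\zeta\le1/4$ and summing (11) proves (15).

For (17) we use a potential that ignores the eigenvalues near one:
$$\varphi(\lambda)=\max\{\psi(\lambda)-d/(8n),0\},\qquad\Phi(B)=\operatorname{tr}\varphi(B).$$
Then $0\le\Psi-\Phi\le d/8$. For small $\zeta$, (11) and (18) give
$$\Phi(B_{k+1})-\Phi(B_k)\le\begin{cases}-d/2,&k\text{ bad},\\ d/4,&k\text{ good}.\end{cases}\tag{20}$$

A better bound holds when $k$ and $k+1$ are both good. Let $\varphi'$ be the right derivative of the convex function $\varphi$. Klein's inequality states that
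$$\Phi(B_{k+1})-\Phi(B_k)\le\operatorname{tr}\big[\varphi'(B_{k+1})(B_{k+1}-B_k)\big].$$
(It follows by summing the scalar tangent inequalities over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors.) By hypothesis $z-y=\nu z$ with $|\nu|\le2\varepsilon_k$. Hence $z=B_{k+1}\delta_k$ and $r=B_{k+1}(\nu\delta_k-\delta_{k+1})$. With $W=B_{k+1}^2\varphi'(B_{k+1})$, formula (7) shows that the trace equals
$$\frac{(2\nu-\kappa)\,\delta_k^TW\delta_k-2\,\delta_{k+1}^TW\delta_k}{\delta_k^Tz_k}.$$
Since $\varphi'$ vanishes near $1$ and $|\varphi'(\lambda)|\le|\lambda-1|/\lambda$, we have $\lambda^2|\varphi'(\lambda)|\le C(\lambda-1)^2$. Consequently, for all vectors $a,a'$,
$$|a^TWa'|\le C\|(B_{k+1}-I)a\|\,\|(B_{k+1}-I)a'\|.$$
Now $|2\nu-\kappa|\le C\beta_k$ by (9), and $\|(B_{k+1}-I)\delta_k\|\le\varepsilon_k\|\delta_k\|$. By (13),
$$\|(B_{k+1}-I)\delta_{k+1}\|\le(\rho_{k+1}+\varepsilon_k)\|\delta_{k+1}\|\le C(\rho_{k+1}+\varepsilon_k)\beta_k\|\delta_k\|.$$
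It follows that
$$\Phi(B_{k+1})-\Phi(B_k)\le C\beta_k\,\varepsilon_{k+1}\rho_{k+1}+C\varepsilon_k\beta_k^2.$$

Sum this over $i\le k<j$ in a run. Insert (19), and use $2\varepsilon_l\beta_k\beta_l\le\varepsilon_k\beta_k^2+\varepsilon_l\beta_l^2$ for $l>k$. The sum is at most $C\sum_{k=i}^j\varepsilon_k\beta_k^2+C\zeta$. Take $C\zeta\le d/4$ and apply (20) at $k=j$. Then the whole run raises $\Phi$ by at most $C\sum_{k=i}^j\varepsilon_k\beta_k^2+d/2$. Each bad index lowers $\Phi$ by at least $d/2$, so
$$\Phi(B_N)\le\Phi(B_0)+1+C\sum_{k<N}\varepsilon_k\beta_k^2.$$

Finally, (15) holds for every $N'\le N$ and gives $\sum_{k<N'}(\beta_k^2-C\varepsilon_k^2)\le C(\Psi(B_0)+1)$. Since $\varepsilon_k$ is nonincreasing, summation by parts yields
$$\sum_{k<N}\varepsilon_k\beta_k^2\le C\Big(\Psi(B_0)+1+\sum_{k<N}\varepsilon_k^3\Big).$$
This proves (17). □

## 4. Local convergence property

Theorem 3.2 can be applied as long as $\varepsilon_N^2\sum_{k<N}\varepsilon_k^q$ stays small, with $q=2$ in general and $q=3$ when $z_k$ is a multiple of $y_k$. This allows $\varepsilon_k$ of order $k^{-1/(q+2)}$ and leads to the main result.

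**Theorem 4.1.** *Let (A1) and (A3) hold, together with one of the following conditions:*

(a) *$0\le\mu_k\le\bar\mu<1$ for all $k$;*

(b) *$\mu_k=1$ for all $k$, and $\omega(t)=o(\ell(t)^{1/4})$ as $t\to0$;*

(c) *$\mu_k=1$ for all $k$, $\omega(t)=o(\ell(t)^{1/5})$ as $t\to0$, and the method is the usual one or has $u_k=y_k$.*

*For every compact set $\mathcal B$ of symmetric positive-definite matrices there is a neighbourhood of $x^*$ with the following property. If $x_0$ lies in it and $B_0\in\mathcal B$, then method (1) is well defined, and it either reaches $x^*$ in finitely many steps or satisfies*
$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$
*Moreover, $\|x_k-x^*\|^{1/k}$ is $O(k^{-1/4})$ in case (b) and $O(k^{-1/5})$ in case (c).*

**Proof.** Let $P=1+\max_{\mathcal B}\Psi$. In case (a) put $\varepsilon_k=\varepsilon\le\bar\varepsilon$. In cases (b) and (c) put $q=2$ and $q=3$ respectively, and
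$$\gamma=\frac1{q+2},\qquad\varepsilon_k=\varepsilon\,(k+k_0)^{-\gamma}.$$
The numbers $\varepsilon\le1/2$ and $k_0\ge1$ are chosen below, independently of $N$ and $x_0$. Let $T_N=P+\sum_{k<N}\varepsilon_k^2$.

We show by induction on $N$ that $\|x_k\|\le t_0$ for $k\le N$, that the steps $k<N$ have accuracies $\varepsilon_k$, and, for DFP, that (16) holds. For $N=0$ we only need $\|x_0\|\le t_0$. Assume the claim for $N$.

For DFP, Theorem 3.2 and (10) give $1+\|B_N\|\le C(P+\sum_{k<N}\varepsilon_k^q)$. Since $1-q\gamma=2\gamma$,
$$\varepsilon_N^2(1+\|B_N\|)\le CPk_0^{-2\gamma}+C\varepsilon^{q+2}\le\zeta^2$$
for small $\varepsilon$ and large $k_0$. Thus (16) extends to $k=N$.

In all cases, (15) and (10) give
$$\sum_{k<N}(D_k+\beta_k^2)\le CT_N,\qquad\|B_k\|,\|H_k\|\le e^{CT_N}\quad(k\le N).$$
For $N\ge1$, (6) and (12) give $\|g_N\|\le e^{CT_N}\beta_{N-1}\|\delta_{N-1}\|$. Multiplying the inequalities (13) for $k\le N-2$, we get
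$$\|g_N\|\le e^{CT_N}\|x_0\|\prod_{k<N}(C\beta_k).$$
Also $\|x_N\|\le2\|g_N\|$ and $\|x_{N+1}\|\le(2+\|H_N\|)\|g_N\|$. The arithmetic–geometric mean inequality now yields
$$\max\{\|x_N\|,\|x_{N+1}\|\}\le e^{CT_N}(CT_N/N)^{N/2}\|x_0\|.\tag{21}$$
This also holds for $N=0$, with the power read as $1$.

In case (a), $T_N/N\to\varepsilon^2$. For small $\varepsilon$ the right side of (21) is therefore at most $t_N':=A2^{-N}\|x_0\|$, with $A$ independent of $N$ and $x_0$. If $\|x_0\|$ is small, then
$$t_N'\le t_0\quad\text{and}\quad K\omega(t_N')\le\varepsilon_N\qquad\text{for all }N.\tag{22}$$

In cases (b) and (c), $T_N=O(N^{1-2\gamma})$. The $N$th root of the coefficient of $\|x_0\|$ in (21) is then $O(N^{-\gamma})$. So the right side of (21) is at most $t_N':=A(N+1)^{-\gamma N/2}\|x_0\|$. Since $\ell((N+1)^{-\gamma N/2})=O(1/N)$, the hypothesis gives
$$\omega\big((N+1)^{-\gamma N/2}\big)=o(N^{-\gamma}).$$
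Hence the inequalities in (22) hold for $N\ge N_0$ whenever $A\|x_0\|\le1$, with $N_0$ independent of $x_0$. They hold for the remaining $N$ when $\|x_0\|$ is small.

By (22) and Lemma 2.1, step $N$ has accuracy $\varepsilon_N$. This completes the induction, and (21) gives the stated rates in cases (b) and (c).

In case (a), the steps also have accuracies $K\omega(t_k')$, which tend to zero. Repeating the derivation of (21) with these accuracies gives $T_N/N\to0$, and so $\|x_N\|^{1/N}\to0$. □

The next statement contains Theorems 4.4 and 4.6 of [13]. Its smoothness condition is the one used for BFGS corrections in [1].

**Corollary 4.2.** *Let (A1) and (A3) hold, let $\int_0^{t_0}\omega(t)^2t^{-1}dt<\infty$, and let either $0\le\mu_k\le\bar\mu<1$ for all $k$ or $\mu_k=1$ for all $k$. Then Theorem 4.1 applies, the sequences $\{B_k\}$ and $\{H_k\}$ are bounded, and the convergence is Q-superlinear.*

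**Proof.** As $\omega$ is nondecreasing, $\omega(t)^2\log(t_0/t)$ is bounded. So (a) or (b) holds. The numbers $t_k'$ decrease and are $O(2^{-k})$, hence $\sum\omega(t_k')^2<\infty$. Put
$$\varepsilon_k'=\max_{j\le k}2^{j-k}K\omega(t_j').$$
These are square-summable accuracies with $\varepsilon_k'\le\varepsilon_k$ and $\varepsilon_k'/2\le\varepsilon_{k+1}'\le\varepsilon_k'$. So (15) holds with $\varepsilon_k'$. Thus $\Psi(B_k)$ is bounded and $D_k\to0$. By (10) and (12), the matrices and their inverses are bounded and $\rho_k\to0$. Finally,
$$\|g_{k+1}\|\le(\rho_k+\varepsilon_k')\|H_k\|\|g_k\|=o(\|g_k\|).\qquad□$$

## 5. Sharpness results

We now show that conditions (b) and (c) are sharp. The examples have two stages. In the first, the iterates approach the minimizer rapidly while one eigenvalue of $B_k$ grows until (16) fails. In the second, short and long steps alternate, the iterates wind onto a closed curve, and an eigenvalue of $H_k$ tends to zero.

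The degeneration in the second stage is of the kind that underlies the line search counterexample [8]. Realizing a prescribed orbit by bump functions is also a known device; see [7,8]. Here the degenerate regime has to be reached and maintained by unit steps, starting from $B_0=G(x^*)$ and within the critical modulus.

We work in $\mathbb R^2$ with $\mu_k=1$ and one of the rules
$$z=y,\qquad z=\Big(1+\frac\theta{\delta^Ty}\Big)y,\qquad z=y+\frac{\theta\,M\delta}{\delta^TM\delta},\quad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Put $q=3$ for the first two rules and $q=2$ for the third. The third rule, applied to a function $F$, is the image under $x\mapsto M^{-1/2}x$ of the method with $u_k=\delta_k$ applied to $f(x)=F(M^{-1/2}x)$.

We first prescribe the data and afterwards fit a function to them. In a *formal step* from $(g,B)$ we set $\delta=-Hg$, choose the next gradient $g_+$ and the number $\theta$ freely, and update $B$. If the gradient and the value at $x_k$ are $x_k+e_k$ and $\frac12\|x_k\|^2+c_k$, then
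$$y_k=\delta_k+e_{k+1}-e_k,\qquad\theta_k=6(c_k-c_{k+1})+3(e_k+e_{k+1})^T\delta_k.\tag{23}$$
In this section all constants, including those in $O(\cdot)$, are absolute, and $\varepsilon>0$ is sufficiently small.

**Lemma 5.1.** *Let $B=\operatorname{diag}(1,\lambda)$ with any $\lambda\ge1$, and let $g$ be a nonzero multiple of $(1,0)^T$. There are $q$ formal steps that lead to a pair of the same form, with $\lambda$ replaced by $\lambda+\varepsilon^q+O(\varepsilon^{q+1})$. Each of them satisfies*
$$\varepsilon/2\le\|g_+\|/\|g\|\le3\varepsilon,\qquad\|y-\delta\|\le C\varepsilon\|g\|,\qquad|\theta|\le C\varepsilon\|g\|^2.\tag{24}$$

**Proof.** We use steps of the form
$$g=-a(1,t)^T,\qquad g_+=a\sigma(1,t_+)^T,\qquad\theta=a^2\vartheta,$$
with $a\neq0$ and $t,t_+,\sigma,\vartheta=O(\varepsilon)$. The update does not depend on $a$, so we take $a=1$ in each step. Throughout, the matrix is $\operatorname{diag}(1,\lambda)+O(\varepsilon)$. Hence, uniformly in $\lambda$,
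$$\delta=(1,0)^T+O(\varepsilon),\quad z=(1,t)^T+r,\quad\delta^Tz=1+O(\varepsilon),\quad\kappa=r^{(1)}+O(\varepsilon^2),$$
where superscripts denote components. Let $\Delta$ be the increment (7).

In the last step we shall choose $\sigma$ so that $z^{(1)}=\delta^{(1)}$. If the final matrix is diagonal, the secant equation then forces its first diagonal entry to be $1$.

Let $q=3$. Take $\vartheta=0$, so that $r=\sigma(1,t_+)^T$. By (7),
$$\Delta_{11}=\sigma+O(\varepsilon^2),\qquad\Delta_{12}=\sigma t_++O(\varepsilon^3),\qquad\Delta_{22}=\sigma t(2t_+-t)+O(\varepsilon^4).$$
Let $t$ take the successive values $0,\varepsilon,-s\varepsilon,0$, with $s\in[1/2,3/2]$. Take $\sigma=-\varepsilon$ in the first two steps. In the third step $\delta^{(1)}=1+2\varepsilon+O(\varepsilon^2)$, so $\sigma=2\varepsilon+O(\varepsilon^2)$. The final off-diagonal entry is $(s-1)\varepsilon^2+O(\varepsilon^3)$. It is continuous in $s$, so it vanishes at some $s=1+O(\varepsilon)$. The three increments $\Delta_{22}$ are then $0$, $3\varepsilon^3$ and $-2\varepsilon^3$, up to $O(\varepsilon^4)$.

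Let $q=2$. Take $t=t_+=0$, so that $r=(\sigma+\vartheta,\vartheta/2)^T+O(\varepsilon^2)$. By (7),
$$\Delta_{11}=\sigma+\vartheta+O(\varepsilon^2),\qquad\Delta_{12}=\vartheta/2+O(\varepsilon^2),\qquad\Delta_{22}=\vartheta^2/2+O(\varepsilon^3).$$
Take $\vartheta=\varepsilon$ and $\sigma=-\varepsilon$ in the first step. In the second take $\vartheta=-s\varepsilon$, with $s\in[1/2,3/2]$. There $\delta^{(1)}=1+O(\varepsilon^2)$, so $\sigma=s\varepsilon+O(\varepsilon^2)$. The final off-diagonal entry is $(1-s)\varepsilon/2+O(\varepsilon^2)$, and it vanishes at some $s=1+O(\varepsilon)$. The increments $\Delta_{22}$ then add up to $\varepsilon^2+O(\varepsilon^3)$.

In both cases (24) follows from the chosen values. □

For the second stage we use a moving frame. For a unit vector $v$, let $v^\perp$ be its rotation through $\pi/2$. We consider pairs
$$H=\frac{vv^T}m+\eta^2(v^\perp-\tau v)(v^\perp-\tau v)^T,\qquad g=-R(\xi\eta\,v+v^\perp),\qquad R,\eta>0.\tag{25}$$

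**Lemma 5.2.** *In (25) let $1/3\le\xi\le3$, $|m-1|\le2\eta$, $|\tau|\le\varepsilon$ and $\eta\le\varepsilon$. Then $v_+=\delta/\|\delta\|$ is the rotation of $v$ through an angle $\alpha=\eta/\xi+O(\eta^2)$, and*
$$\|\delta\|=R\eta\,(\xi/m+O(\varepsilon\eta)),\qquad g^THg=R^2\eta^2(\xi^2/m+1+O(\varepsilon\eta)).\tag{26}$$
*Suppose that*
$$y=\|\delta\|(\bar mv_++\bar\tau v_+^\perp),\qquad z=\|\delta\|m_+(v_++\tau_+v_+^\perp),$$
*with $|\bar m-1|,|m_+-1|\le2\eta$ and $|\bar\tau|,|\tau_+|\le2\varepsilon$. Then the new pair has the form (25), with parameters $v_+,m_+,\tau_+$ and*
$$\frac{\eta^2}{\eta_+^2}=1-\frac{2\tau_+\eta}\xi+O(\eta^2),\qquad\frac{R_+}R=1+O(\varepsilon\eta),\qquad\xi_+=\frac m\xi+\xi(m-\bar m)+O(\varepsilon\eta).\tag{27}$$

**Proof.** The first assertions follow from
$$\delta=R\big[(\xi\eta/m)v+\eta^2(1-\tau\xi\eta)(v^\perp-\tau v)\big].$$
In (14), the first two terms form a positive-semidefinite matrix of rank one that annihilates $z$. The last term is $v_+v_+^T/m_+$. So $H_+$ has the form (25). We have $\det H=\eta^2/m$ and $\det H_+=\eta_+^2/m_+=\det H/h$. Therefore
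$$\eta^2/\eta_+^2=m\,(v_++\tau_+v_+^\perp)^TH(v_++\tau_+v_+^\perp)=(\cos\alpha-\tau_+\sin\alpha)^2+O(\eta^2),$$
which is the first formula in (27). Next,
$$R_+=-(g+y)^Tv_+^\perp=R(\cos\alpha-\xi\eta\sin\alpha)-\bar\tau\|\delta\|=R(1+O(\varepsilon\eta)).$$
Finally, by (26),
$$R_+\eta_+\xi_+=-(g+y)^Tv_+=\frac{g^THg}{\|\delta\|}-\bar m\|\delta\|=R\eta\Big[\frac m\xi+\xi\Big(1-\frac{\bar m}m\Big)+O(\varepsilon\eta)\Big].$$
Divide by $R_+\eta_+=R\eta(1+O(\varepsilon\eta))$. □

To leading order $\xi_+=1/\xi$. The next lemma keeps the alternation between $\xi=1/2$ and $\xi\approx2$ while it decreases $\eta$. One and two primes denote values after one and two steps.

**Lemma 5.3.** *There is an absolute constant $L\ge32$ with the following property. Let (25) hold with*
$$\xi=1/2,\qquad|m-1|\le\eta,\qquad|\tau|\le\varepsilon,\qquad L\eta\le\varepsilon,\tag{28}$$
*and let the data $(e_k,c_k)$ vanish at the current point. One can prescribe data $(e,c)$ at the next point, with $\|e\|\le C\varepsilon R\eta$ and $|c|\le C\varepsilon(R\eta)^2$, and zero data at the point after it, so that Lemma 5.2 applies to both steps and*
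$$\xi'=2+O(\eta),\qquad\xi''=1/2,\qquad|m''-1|\le\eta'',\qquad|\tau''|\le\varepsilon/2.$$
*Moreover, both $\eta-\eta'$ and $\eta-\eta''$ lie in $[\varepsilon\eta^2,3\varepsilon\eta^2]$.*

**Proof.** For $s\in[-\eta,\eta]$ put
$$e=\|\delta\|\big(sv'-(1+s)\varepsilon\,v'^\perp\big),\qquad c=e^T\delta/2.$$
By (23), the first step has $\theta=0$ and $z=y=\delta+e$. Thus $\bar m=m'=1+s$ and $\tau'=-\varepsilon$. By (27),
$$\eta^2/\eta'^2=1+4\varepsilon\eta+O(\eta^2),\qquad\xi'=2+\tfrac52(m-1)-\tfrac12s+O(\varepsilon\eta).$$

For the second step $\delta'$, Lemma 5.2 shows that $\|\delta\|/\|\delta'\|=1/4+O(\eta)$ and that the frame turns through an angle $O(\eta)$. By (23), $y'=\delta'-e$ and $\theta'=3e^T(\delta+\delta')$. Hence
$$\frac{y'}{\|\delta'\|}=\Big(1-\frac s4\Big)v''+\frac\varepsilon4v''^\perp+O(\varepsilon\eta),\qquad\frac{\theta'}{\|\delta'\|^2}=\frac{15}{16}s+O(\varepsilon\eta).$$
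Under each of the three rules, $\delta'^T(z'-y')$ is $0$ or $\theta'$, and $\|z'-y'\|=O(\eta)\|\delta'\|$. It follows that
$$|m''-1|\le\tfrac{11}{16}|s|+O(\varepsilon\eta)\le\tfrac34\eta,\qquad\tau''=\varepsilon/4+O(\eta).$$
For large $L$ this gives $|\tau''|\le\varepsilon/2$. A second use of (27) yields
$$\eta^2/\eta''^2=1+\tfrac{15}4\varepsilon\eta+O(\eta^2),\qquad\xi''=\tfrac12+\tfrac{25}8s-\tfrac58(m-1)+O(\varepsilon\eta).$$
The function $\xi''-1/2$ is continuous in $s$ and has opposite signs at $s=\pm\eta$. Choose $s$ to be a zero. The remaining assertions follow from $\eta^2\le\varepsilon\eta/L$ for large $L$. □

**Theorem 5.4.** *Let $n\ge2$. Consider the unit-step DFP method in one of three forms: with $u_k=\delta_k$, with $u_k=y_k$, or with the usual equation. Put $\gamma=1/4$ for the first form and $\gamma=1/5$ for the other two. There is a uniformly convex $f\in C^2(\mathbb R^n)$, with minimizer $x^*$ and*
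$$\|G(x)-G(x')\|\le C\,\ell(\|x-x'\|)^\gamma\qquad(x\ne x'),\tag{29}$$
*that has the following property. Every neighbourhood of $x^*$ contains a point $x_0$ from which the method with $B_0=G(x^*)$ is well defined for all $k$ and satisfies $\inf_k\|x_k-x^*\|>0$.*

**Proof.** It suffices to construct a function $F$ on $\mathbb R^2$ for each of the three rules above, with minimizer $0$ and $\nabla^2F(0)=I$. For $n>2$ one adds half the squared norm of the other variables. Note that $\gamma=1/(q+2)$. We first construct one orbit for each small $\varepsilon$.

*First stage.* Start from $B_0=I$ and $g_0=(\varepsilon,0)^T$. Repeat Lemma 5.1 until $\lambda\ge L^2/\varepsilon^2$ for the first time. Then
$$\bar\eta:=(\lambda+\varepsilon^2)^{-1/2}\in[\varepsilon/(2L),\varepsilon/L].$$
Write the current gradient as $-av$, with $a>0$ and $v=(\pm1,0)^T$. Make one more formal step, with $\theta=0$ and
$$g_+=-R(\tfrac12\bar\eta v+v^\perp),\qquad\text{where }R=\varepsilon(a-\tfrac12R\bar\eta).$$
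This step satisfies (24), with $\delta=av$ and $z=(a-\frac12R\bar\eta)(v-\varepsilon v^\perp)$. The determinant calculation in Lemma 5.2 shows that the new pair has the form (25) with
$$\eta=\bar\eta,\qquad\xi=1/2,\qquad\tau=-\varepsilon,\qquad m=1-R\bar\eta/(2a).$$
So (28) holds. Let $N$ be the index of this pair and $\bar R=\|g_N\|$. Then
$$N\le C\varepsilon^{-(q+2)},\qquad\bar R\ge(\varepsilon/2)^{N+1}.\tag{30}$$

Put $e_N=0$ and $c_N=0$, solve (23) backwards for $e_k$ and $c_k$, and set $x_k=g_k-e_k$ for $k\le N$. Then $x_{k+1}-x_k=\delta_k$. By (24), summation of geometric series gives
$$\|e_k\|\le C\varepsilon\|g_k\|,\qquad|c_k|\le C\varepsilon\|g_k\|^2\qquad(k<N).$$

*Second stage.* For $k\ge N$ put $\varepsilon_k=\varepsilon(\eta_k/\bar\eta)^{1/2}$. Apply Lemma 5.3 at $k=N,N+2,\dots$, with $\varepsilon_k$ in place of $\varepsilon$. Condition (28) is reproduced each time, because $\varepsilon_k/\eta_k\ge\varepsilon/\bar\eta\ge L$ and $\varepsilon_{k+2}\ge\varepsilon_k/2$. The lemma gives
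$$\sum_{k\ge N}\eta_k^2\le2\sum_{k=N,N+2,\dots}\frac{\eta_k-\eta_{k+2}}{\varepsilon_k}\le\frac2\varepsilon\int_0^{\bar\eta}\Big(\frac{\bar\eta}\eta\Big)^{1/2}d\eta\le\frac4L.$$
In particular $\varepsilon_k\to0$. It also gives $\eta_k\le\bar\eta$, $|\log(\eta_{k+1}/\eta_k)|\le\eta_k$, and $\eta_j\le2\eta_i$ for $j>i\ge N$.

Since $x_k=g_k+O(\varepsilon R_k\eta_k)$, formulas (25) and (26) imply
$$\|x_k\|^2-\|x_{k+1}\|^2=R_k^2\eta_k^2(\xi_k^2+2+O(\varepsilon)),\qquad\det[x_k,\delta_k]=R_k^2\eta_k(\xi_k+O(\varepsilon)).$$
Here $\xi_k$ is $1/2$ or $2+O(\varepsilon)$. So at step $k$ the quantity $\log\|x_k\|$ falls by an amount in $[\eta_k^2,4\eta_k^2]$, and the polar angle grows by an amount in $[\eta_k/3,3\eta_k]$. As $16/L\le1/2$,
$$\bar R/2\le\|x_k\|\le\bar R\qquad(k\ge N).\tag{31}$$

*Separation.* We claim that $\|x_i-x_j\|\ge\bar R\eta_i/10$ for $j>i\ge N$. If $\sum_{i\le k<j}\eta_k\le1$, the angle between the two points lies in $[\eta_i/3,3]$, and the claim follows from (31). Otherwise let $j'\le j$ be the first index with $\sum_{i\le k<j'}\eta_k>1$. Then $\eta_k\ge\eta_i/3$ for $i\le k<j'$. Hence $\log(\|x_i\|/\|x_j\|)\ge\eta_i/3$, and the claim again follows from (31).

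Put $d_k=\|g_k\|/4$ and $\varepsilon_k=\varepsilon$ for $k<N$, and put $d_k=\bar R\eta_k/40$ for $k\ge N$. By the claim and (24), the closed balls with centres $x_k$ and radii $d_k$ are pairwise disjoint. They lie in the annulus $\bar R/4\le\|x\|\le2\varepsilon$. For all $k$,
$$\|e_k\|\le C\varepsilon_kd_k,\qquad|c_k|\le C\varepsilon_kd_k^2.\tag{32}$$

*Interpolation.* The function $\Omega=\ell^\gamma$ is nondecreasing, and $\Omega(t)/\sqrt t$ is nonincreasing. By (30),
$$\log(1/d_N)\le C\varepsilon^{-(q+2)}\log(1/\varepsilon).$$
Hence $\ell(d_N)\ge\varepsilon^{q+2}/C$, that is, $\varepsilon\le C\Omega(d_N)$. For $k<N$ we have $d_k\ge d_N$, and for $k\ge N$ we have $\Omega(d_k)\ge\Omega(d_N)(\eta_k/\bar\eta)^{1/2}$. So $\varepsilon_k\le C\Omega(d_k)$ for all $k$.

Fix a smooth function $\chi$ that is supported in the open unit ball and equals one near $0$. Set
$$F_k(x)=\chi\Big(\frac{x-x_k}{d_k}\Big)\big(c_k+e_k^T(x-x_k)\big).$$
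By (32), $\|F_k\|_{C^2}\le C\varepsilon_k$, and the third derivatives of $F_k$ are bounded by $C\varepsilon_k/d_k$. Therefore
$$\|\nabla^2F_k(x)-\nabla^2F_k(x')\|\le C\Omega(d_k)\min\{1,\|x-x'\|/d_k\}\le C\Omega(\|x-x'\|).$$

Now carry out this construction for a sequence of small values of $\varepsilon$, tending to zero so fast that the annuli are disjoint. Let $F$ be $\frac12\|x\|^2$ plus the sum of the functions $F_k$ of all these orbits. Their supports are disjoint, and only finitely many have $C^2$ norm above any given positive number. So the series converges in $C^2$.

At most two terms contribute to $\nabla^2F(x)-\nabla^2F(x')$, which proves (29). Also $\|\nabla^2F-I\|\le1/2$ everywhere, $\nabla F(0)=0$ and $\nabla^2F(0)=I$. The function $F$ has the prescribed values and gradients, so each orbit is a run of the method from $B_0=I$. The starting points tend to $0$, and by (31) each orbit stays away from $0$. □

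The function in Theorem 5.4 for $u_k=\delta_k$ satisfies condition (c) of Theorem 4.1, since $\ell^{1/4}=o(\ell^{1/5})$. On this function the DFP method with $u_k=\delta_k$ is not locally convergent, whereas the DFP method with $u_k=y_k$ converges locally and R-superlinearly. This gives a further reason for the choice recommended in [13]. On all the functions of Theorem 5.4, the BFGS method converges locally and R-superlinearly for every admissible $u_k$.

## References

[1] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.

[2] C.G. Broyden, J.E. Dennis, J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973) 223–245.

[3] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[4] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

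[5] J.E. Dennis, J.J. Moré, Quasi-Newton methods, motivation and theory, SIAM Review 19 (1977) 46–89.

[6] Q. Jin, A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, Math. Programming 200 (2023) 425–473.

[7] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[8] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[9] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, Math. Programming 34 (1986) 34–47.

[10] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl. 188 (2021) 744–769.

[11] H. Yabe, H. Ogasawara, M. Yoshino, Local and superlinear convergence of quasi-Newton methods based on modified secant conditions, J. Comput. Appl. Math. 205 (2007) 617–632.

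[12] J.Z. Zhang, N.Y. Deng, L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, J. Optim. Theory Appl. 102 (1999) 147–167.

[13] J. Zhang, C. Xu, Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations, J. Comput. Appl. Math. 137 (2001) 269–278.
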